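\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{mainA}{Theorem A}
\newtheorem*{mainB}{Theorem B}
\newtheorem*{mainE}{Theorem E}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\mA}{\mathcal A}
\newcommand{\mG}{\mathcal G}
\newcommand{\mU}{\mathcal U}
\newcommand{\mP}{\mathcal P}
\newcommand{\fg}{\mathfrak g}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{The Continuum Limit of the Deep Linear Network in Path Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

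\begin{abstract}
Pfaff and Uhlenbeck identified the infinite-depth limit of the deep linear network with a dimensional reduction of Yang--Mills theory on the torus. We give a short proof of this identification and of their theorems on the associated flows. The proof uses the path of partial products as the coordinate, so that the gauge action is multiplication in a group and the orbits are cosets. Only linear algebra and ordinary differential equations are needed. The limits, which were obtained formally, are shown to hold for $H^1$ connections. The same formulas prove the conjecture of Pfaff and Uhlenbeck that the projected regularizing flows converge as the depth tends to infinity.
\end{abstract}

\maketitle

\section{Introduction}

In November 2026 Pfaff and Uhlenbeck \cite{PU} described what becomes of the geometry of a deep linear network (DLN) when its depth $N$ tends to infinity. A DLN writes a matrix as a product $W_N\cdots W_1$. An invertible matrix and its inverse can be inserted between any two factors, and this freedom is a gauge symmetry. Taking $W_p=I+\frac1Na(\frac pN)$, they found that $a$ behaves in the limit as a connection on $[0,1]$, and that the resulting theory is Yang--Mills theory on a torus, reduced by translations and a reflection.

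Our proof rests on a change of variable. We replace $a$ by the path $X$ that solves $X'=aX$, $X(0)=I$. These paths form a group, and the gauge group is the subgroup of paths that end at $I$. Each question about orbits then becomes a question about the single matrix $X(1)$.

This change of variable is classical in gauge theory. Hall \cite{Ha} and Bielawski \cite[\S1]{Bi} explain how it exhibits a complex reductive group as a K\"ahler quotient of connections on an interval, with the same moment map as here. Lemma~\ref{paths}, Corollary~\ref{flat} on the interval, and the verification of the moment map property belong to that theory. What we add is its use for the discrete limit, the reflection and the flows.

For finite $N$, the balancedness condition goes back to Arora, Cohen and Hazan \cite{ACH}. Its moment map interpretation and the two regularizing flows are due to Lindsey and Menon \cite{LM}. Sander, Ablin and Peyr\'e \cite{SAP} study the large-depth limit of the gradient flow of the loss, and Marcotte, Peyr\'e and Gribonval \cite{MPG} find conservation laws for that flow at infinite depth. Related infinite-depth geometry is attributed in \cite{PU} to the doctoral thesis of Kotwal, which we have not seen.

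The paper is arranged as follows; the lettering of the theorems is that of \cite{PU}. Section~\ref{s2} constructs the limit and its geometry (Theorems A and A$'$).

\begin{mainA}[Theorem \ref{A} abbreviated]
Let $a\in H^1$. As $N\to\infty$, the partial products converge to $X$, and the gauge action converges to $g\cdot a=(g'+ga)g^{-1}$. The tangent vectors to the limiting orbit are the $\alpha'-[a,\alpha]$ with $\alpha(0)=\alpha(1)=0$. The rescaled moment maps converge to the moment map $\omega=(a+a^*)'-[a,a^*]$.
\end{mainA}

The expansions in $1/N$ that we use are those of \cite{PU}, where the passage to the limit is formal. Making it rigorous needs no separate approximation theory: convergence of the products is the case $g=X^{-1}$ of convergence of the gauge action.

Section~\ref{s3} makes the comparison with Yang--Mills theory. Together with Theorem A, this is the main result of \cite{PU}.

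\begin{mainB}[Theorem \ref{B} abbreviated]
The limiting theory is Yang--Mills theory on the torus for fields that are independent of $y$ and satisfy $a(-x)=a(x)^*$, up to a unitary gauge adjustment. With gauge transformations equal to $I$ at $x=0,1$, both moduli spaces are $GL(n,\CC)$.
\end{mainB}

Here one operator identity replaces the computations with Hermitian and skew-Hermitian parts. One boundary adjustment serves for both connections and gauge transformations, and a bijection replaces the count of codimensions. The boundary condition in the last sentence of the theorem is necessary (Remark~\ref{full}). The section ends with the heat flow (Theorem C and Proposition B$'$).

Section~\ref{s4} treats the two regularizing flows. The first leads back to the heat flow (Theorem D). For the second we have the following.

\begin{mainE}[Theorem \ref{E} abbreviated]
The system
\[
v-a=\tau'-[a,\tau],\qquad \tau(0)=\tau(1)=0,\qquad (v+a^*)'+[a^*,v+a^*]=0
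\]
has a unique solution, and $da/ds=2(v-a)$ is a smooth vector field on $H^1$.
\end{mainE}

In \cite{PU} this is proved by inverting a second-order elliptic operator, and at finite depth \cite{LM} uses a block tridiagonal system whose size grows with $N$. But the orbits have complex codimension $n^2$ at every depth, and their normal spaces are explicit in terms of $X$. It is therefore enough to invert one $n^2\times n^2$ matrix. In Section~\ref{s5}, Theorem F becomes the orthogonality of tangent and normal vectors.

Since the formula for the flow is the same at finite and infinite depth, it also gives convergence of trajectories, at rate $1/N$. This is Theorem~\ref{conv}, which settles \cite[Conjecture 4.12]{PU}. Nothing else in the paper depends on it.

\section{The network and its continuum limit}\label{s2}

Write $GL=GL(n,\CC)$, $\gl=\gl(n,\CC)$ and $A^{-*}=(A^*)^{-1}$. Let $|A|$ be the operator norm, let $(A,B)=\operatorname{Re}\Tr AB^*$, and let $\ip ab=\int_0^1(a,b)\,dx$, with norm $\|\cdot\|$. Both $\partial$ and a prime denote $d/dx$. In one dimension $H^1$ and $H^2$ are Banach algebras of continuous functions, and a piecewise $H^1$ function is in $H^1$ exactly when it is continuous.

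\begin{df}
A \emph{network} is a point $W\in GL^N$. Its partial products are $Y_p=W_p\cdots W_1$, with $Y_0=I$, and $\|W\|^2=\sum_p(W_p,W_p)$. The gauge action and the moment map are
\[
W_p\mapsto G_pW_pG_{p-1}^{-1}\quad(G_0=G_N=I),\qquad
\Omega_p=W_{p+1}^*W_{p+1}-W_pW_p^*\quad(0<p<N).
\]
We put $\Omega_0=\Omega_N=0$.
\end{df}

\begin{df}
Let $\mA=H^1([0,1],\gl)$ and
\[
\mP=\{X\in H^2([0,1],GL): X(0)=I\},\qquad \mG=\{g\in\mP: g(1)=I\}.
\]
Let $\mU\subset\mG$ be the subgroup of unitary-valued maps, and let $\fg=\{\alpha\in H^2:\alpha(0)=\alpha(1)=0\}$ be the Lie algebra of $\mG$. Put
\[
g\cdot a=(g'+ga)g^{-1},\qquad D_a\alpha=\alpha'-[a,\alpha],\qquad \omega=(a+a^*)'-[a,a^*].
\]
The \emph{path} of $a$ is the solution $X=X_a$ of $X'=aX$, $X(0)=I$.
\end{df}

In terms of operators, these definitions read
\begin{equation}\label{op}
\partial-g\cdot a=g(\partial-a)g^{-1},\qquad \omega=[\partial-a,\partial+a^*]=D_a(a+a^*)=D_{-a^*}(a+a^*).
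\end{equation}

\begin{lem}\label{paths}
The map $a\mapsto X_a$ is a diffeomorphism $\mA\to\mP$, and for $g\in H^2([0,1],GL)$ and $\sigma\in H^1$,
\begin{equation}\label{frame}
X_{g\cdot a}=gX_a\,g(0)^{-1},\qquad X_{-a^*}=X_a^{-*},\qquad D_a(X\sigma X^{-1})=X\sigma'X^{-1}.
\end{equation}
The $\mG$-orbits are the fibers of the surjective submersion $\mA\to GL$, $a\mapsto X_a(1)$.
\end{lem}

\begin{proof}
Let $J_af=\int_0^xaf$. Linear initial value problems are uniquely solvable, so $1-J_a$ is invertible on $H^2$, and $X_a=(1-J_a)^{-1}I$ is smooth in $a$. The inverse map is $X\mapsto X'X^{-1}$. The product rule gives \eqref{frame}. Thus $\mG$ acts on $\mP$ by left multiplication, and it is the kernel of the homomorphism $X\mapsto X(1)$. The paths $e^{xC}$ show that this homomorphism is a surjective submersion.
\end{proof}

For a function $f$ put $f_p=f(p/N)$ and $\Delta f_p=N(f_p-f_{p-1})$. We regard a sequence as a step function, with its $p$th value on the cell $I_p=(\frac{p-1}N,\frac pN]$. If $f\in H^1$, then $f_p$ and $f_{p-1}$ tend uniformly to $f$. Since $\Delta f_p$ is the mean of $f'$ over $I_p$, it tends to $f'$ in $L^2$, and uniformly if $f\in H^2$.

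\begin{thm}[Theorem A]\label{A}
Let $a\in\mA$, $g\in\mG$, $\alpha\in\fg$ and $W_p=I+a_p/N$. As $N\to\infty$:
\begin{itemize}
\item[(a)] $Y_p\to X_a$ uniformly.
\item[(b)] $N(g_pW_pg_{p-1}^{-1}-I)\to g\cdot a$ uniformly, and this is a smooth action of $\mG$ on $\mA$.
\item[(c)] $N(\alpha_pW_p-W_p\alpha_{p-1})\to D_a\alpha$ uniformly, and the tangent space to the orbit at $a$ is $D_a\fg$.
\item[(d)] $N^2\Omega_p\to\omega$ in $L^2$. Up to the normalizing factor $-\frac12$, $\omega$ is the moment map of $\mU$ for the form $\ip{ib}{c}$. That is, it is $\mU$-equivariant, and for skew-Hermitian $\alpha$ the function $\ip{-\frac12\omega}{i\alpha}$ has differential $b\mapsto\ip{iD_a\alpha}{b}$.
\end{itemize}
\end{thm}

\begin{proof}
Substituting $W_p=I+a_p/N$ gives the exact identities
\begin{align}
N(g_pW_pg_{p-1}^{-1}-I)&=(\Delta g_p+g_pa_p)g_{p-1}^{-1},\label{eb}\\
N(\alpha_pW_p-W_p\alpha_{p-1})&=\Delta\alpha_p+\alpha_pa_p-a_p\alpha_{p-1},\label{ec}\\
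N^2\Omega_p&=\Delta(a+a^*)_{p+1}+a_{p+1}^*a_{p+1}-a_pa_p^*\qquad(0<p<N).\label{ed}
\end{align}
The limits in (b), (c) and (d) follow, since shifting by one cell or omitting one cell does not change an $L^2$ limit.

The limit in (b) uses no boundary condition, so we may take $g=X^{-1}$, for which $g\cdot a=0$. Then $X_p^{-1}W_pX_{p-1}=I+c_p/N$ with $c_p\to0$ uniformly. The product of these matrices telescopes, and (a) follows:
\begin{equation}\label{tel}
|X_p^{-1}Y_p-I|\le\exp\Big(\frac1N\sum_{j=1}^N|c_j|\Big)-1\longrightarrow0.
\end{equation}

By Lemma~\ref{paths} the action is smooth, and the orbit is the coset $\mG X$, with tangent vectors $\alpha X$. The derivative of $X'X^{-1}$ in the direction $\alpha X$ is $D_a\alpha$. This finishes (b) and (c).

A unitary $g$ conjugates both $\partial-a$ and its formal adjoint $-(\partial+a^*)$, so it conjugates $\omega$. Next,
\begin{equation}\label{dw}
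d\omega(b)=D_{-a^*}b+(D_{-a^*}b)^*.
\end{equation}
For Hermitian $\beta\in H^1$, integration by parts therefore gives
\begin{equation}\label{parts}
\tfrac12\ip{d\omega(b)}{\beta}=-\ip{b}{D_a\beta}+(b,\beta)\big|_0^1.
\end{equation}
Taking $\beta=i\alpha$ finishes (d).
\end{proof}

\begin{thm}[Theorem A$'$]
\leavevmode
\begin{itemize}
\item[(a)] The linear space $\mA$ has the inner product $\ip bc$ and the symplectic form $\ip{ib}c$.
\item[(b)] $\mU$ preserves both. The only $\mG$-invariant functions on $\mA$ are the functions of $X(1)$.
\item[(c)] If $W_p=I+a_p/N$, then $\|W\|^2\to\infty$, whereas $N^3\sum_p(\Omega_p,\Omega_p)\to\|\omega\|^2$.
\end{itemize}
\end{thm}

\begin{proof}
The form $\ip{ib}c$ is constant and skew, and it is positive for $c=ib\ne0$. An element of $\mU$ acts affinely, with unitary linear part $b\mapsto gbg^{-1}$. Also $\|W\|^2=nN+O(1)$. The remaining claims are contained in Lemma~\ref{paths} and Theorem~\ref{A}(d).
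\end{proof}

\section{The reduction of Yang--Mills theory}\label{s3}

Let $\Sph=\RR/2\mathbb Z$. A unitary connection on the trivial bundle over $\Sph\times\Sph$ that is independent of $y$ has the form $\nabla_x=\partial_x-u$, $\nabla_y=\partial_y+ih$, with $u(x)$ skew-Hermitian and $h(x)$ Hermitian. We recall the definitions of Yang--Mills theory on a surface \cite{AB}. The one-forms $-u\,dx+ih\,dy$ carry the $L^2$ metric, and the Hodge star is their complex structure. The curvature is $K=[\nabla_x,\nabla_y]$. A complex gauge transformation acts by conjugating $\nabla_x+i\nabla_y$.

\begin{df}
The fields and gauge transformations of the reflected theory are
\begin{align*}
\mA_\#&=\{a\in H^1(\Sph,\gl): a(-x)=a(x)^*\},\\
\mG_\#&=\{g\in H^2(\Sph,GL): g(-x)=g(x)^{-*}\}.
\end{align*}
Let $\mG_\#^0=\{g\in\mG_\#:g(0)=g(1)=I\}$.
\end{df}

\begin{thm}[Theorem B]\label{B}
Put $a=h+u$. Then the Yang--Mills metric (up to a volume factor), complex structure and gauge action are those of Section~\ref{s2}, and $K=\frac i2\omega$. The group $\mG_\#$ preserves $\mA_\#$. Moreover:
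\begin{itemize}
\item[(a)] Every $a\in\mA$ is $\mU$-equivalent to a connection with $u(0)=u(1)=0$, and such a connection extends to an element of $\mA_\#$.
\item[(b)] Restriction embeds $\mA_\#$ in $\mA$.
\item[(c)] For every $g\in\mG$ there is $k\in\mU$ such that $kg$ extends to an element of $\mG_\#$.
\item[(d)] These extensions make up $\mG_\#^0$, which has codimension $2n^2$ in $\mG_\#$.
\item[(e)] $\mA_\#/\mG_\#^0\cong\mA/\mG\cong GL$. In particular both moduli spaces have real dimension $2n^2$.
\end{itemize}
\end{thm}

\begin{proof}
We have $(a,a)=(u,u)+(h,h)$, and the Hodge star sends $(h,u)$ to $(iu,ih)$, that is, $a$ to $ia$. On functions of $x$,
\[
\nabla_x+i\nabla_y=\partial-a,\qquad \nabla_x-i\nabla_y=\partial+a^*.
\]
By \eqref{op}, the gauge actions agree and $\omega=-2iK$.

Regard a connection on $\Sph$ as a periodic one on $\RR$. By \eqref{frame}, the path of $a(-x)^*$ is $X_a(-x)^{-*}$. So $a\in\mA_\#$ exactly when $X_a(-x)=X_a(x)^{-*}$. This symmetry is preserved by products, and it holds for $g\in\mG_\#$ and for the constant $g(0)^{-1}$. Hence $\mG_\#$ preserves $\mA_\#$.

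The reflected extension of $a\in\mA$ is continuous on $\Sph$ exactly when $u(0)=u(1)=0$. So restriction identifies $\mA_\#$ with this subspace of $\mA$, which gives (b). For (a), take
\[
k(x)=\exp\big(x^2(1-x)\,u(1)-x(1-x)^2\,u(0)\big)\in\mU.
\]
At both endpoints $k=I$ and $k'=-u$, so $k\cdot a=h$ there.

The rest follows from one observation:
\begin{equation}\tag{$*$}\label{star}
\text{if $a_1,a_2\in\mA_\#$, $g\in\mG$ and $g\cdot a_1=a_2$ on $[0,1]$, then $g$ extends to $\mG_\#^0$.}
\end{equation}
Indeed, $g=X_{a_2}X_{a_1}^{-1}$, and this formula extends $g$ to $[-1,1]$ with the required symmetry. Since $g(\pm1)=I$, we have $g\in H^1(\Sph)$. Then $g'=a_2g-ga_1\in H^1(\Sph)$, so $g\in H^2(\Sph)$.

For (c), apply (a) to $g\cdot0$, and then \eqref{star} to the pair $0$, $kg\cdot0$. For (e), note that $a\mapsto k\cdot a$ is a smooth retraction $\mA\to\mA_\#$ preserving $X(1)$. So $a\mapsto X_a(1)$ is still a surjective submersion on $\mA_\#$, and by \eqref{star} its fibers there are the $\mG_\#^0$-orbits.

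For (d), every element of $\mG_\#^0$ extends its own restriction. Also, $\mG_\#^0$ is the kernel of the homomorphism $g\mapsto(g(0),g(1))$ from $\mG_\#$ to $U(n)\times U(n)$. This is a surjective submersion, as is shown by the maps $\exp(c_0\cos^2\frac{\pi x}2+c_1\sin^2\frac{\pi x}2)$ with $c_0,c_1$ skew-Hermitian.
\end{proof}

The moduli spaces may equally be taken to consist of flat connections.

\begin{cor}\label{flat}
Each $\mG$-orbit in $\mA$ contains exactly one $\mU$-orbit on which $\omega=0$. The same holds in $\mA_\#$ for $\mG_\#^0$ and its unitary subgroup.
\end{cor}

\begin{proof}
As in Donaldson's treatment of Nahm's equations \cite{Do}, consider $P=X^*X$. We have $P^{-1}P'=X^{-1}(a+a^*)X$, so $\omega=X(P^{-1}P')'X^{-1}$ by \eqref{op} and \eqref{frame}. Thus $\omega=0$ exactly when $P=e^{xH}$ with $H$ Hermitian, and then $X(1)$ determines $H$. Two such paths with the same endpoint therefore differ by an element of $\mU$. By polar decomposition, the paths $e^{xc}e^{xH/2}$ with $c^*=-c$ reach every endpoint. On $\mA_\#$ the function $\omega$ is odd in $x$, so the second claim follows from Theorem~\ref{B}(a) and \eqref{star}.
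\end{proof}

\begin{rmk}\label{full}
The equality of dimensions in \cite[Theorem 3.5(e)]{PU} is stated without naming the group, and the count given there appears to use all of $\mG_\#$. In that reading it fails. By \eqref{frame} and the proof of (d), $\mA_\#/\mG_\#=U(n)\backslash GL/U(n)$, which is parametrized by $n$ singular values. Equality is restored by using $\mG_\#^0$, as we have done. It is also restored by allowing the elements of $\mG$ to take unitary values at $0$ and $1$, since \eqref{frame} then gives the same double coset space for $\mA$.
\end{rmk}

\begin{prop}[Theorem C and Proposition B$'$]\label{C}
Let $a\in H^2$. On the circle, the downward $L^2$ gradient flow of $\|K\|^2$ is $da/ds=D_a\omega$, that is,
\[
\frac{dh}{ds}=2D_uD_uh,\qquad \frac{du}{ds}=-2[h,D_uh].
\]
On $[0,1]$, the functional has an $L^2$ gradient at $a$ if and only if $\omega(0)=\omega(1)=0$.
\end{prop}

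\begin{proof}
By \eqref{parts} with $\beta=\omega$, the differential of $\|K\|^2=\frac14\|\omega\|^2$ is $-\ip b{D_a\omega}+(b,\omega)|_0^1$. The last term is absent on the circle. On the interval it is $L^2$-continuous in $b$ only when $\omega(0)=\omega(1)=0$. Finally $\omega=2D_uh$, and the Hermitian and skew-Hermitian parts of $D_a\omega$ are $D_u\omega$ and $-[h,\omega]$.
\end{proof}

\section{The normal spaces of the orbits and the regularizing flows}\label{s4}

\begin{df}
The \emph{group geometry flow} is $dW_p/ds=2(\Omega_pW_p-W_p\Omega_{p-1})$. The \emph{linear geometric flow} is $dW/ds=-2(W-V)$, where $V$ is the component of $W\in\gl^N$ normal to the gauge orbit through $W$.
\end{df}

In the time $2s/N^2$, the first flow moves $N(W_p-I)$ with velocity $Z_p=N^3(\Omega_pW_p-W_p\Omega_{p-1})$.

\begin{thm}[Theorem D]
Let $a\in C^2$ and $W_p=I+a_p/N$. Then $Z_p$ tends to the heat flow field $D_a\omega$, uniformly for $1<p<N$. The end velocities $(Z_1,Z_N)$ are unbounded unless $\omega(0)=\omega(1)=0$.
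\end{thm}

\begin{proof}
Use \eqref{ec} with $\alpha_p=N^2\Omega_p$. By \eqref{ed}, $\alpha_p\to\omega$ uniformly for $0<p<N$, and $\Delta\alpha_p\to\omega'$ uniformly for $1<p<N$. Since $\alpha_0=\alpha_N=0$, we also get $Z_1/N\to\omega(0)$ and $Z_N/N\to-\omega(1)$.
\end{proof}

For the second flow, define $L\colon\mA\to\gl$ and its adjoint by
\[
Lb=\int_0^1X^{-1}bX\,dx,\qquad L^*Q=X^{-*}QX^*.
\]
Since $L^*$ is injective, the $n^2\times n^2$ matrix $LL^*$ is invertible. (In linear control theory it would be called a controllability Gramian.) Hence $\mA=\ker L\oplus\im L^*$, and the orthogonal projection onto $\im L^*$ is
\[
\Pi=L^*(LL^*)^{-1}L.
\]

\begin{lem}\label{split}
The map $D_a\colon\fg\to\ker L$ is a bijection, and $\ker D_{-a^*}=\im L^*$. The differential of $a\mapsto X_a(1)$ is $X(1)L$.
\end{lem}

\begin{proof}
By \eqref{frame}, the unique solution of $D_a\tau=b$, $\tau(0)=0$ is
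\begin{equation}\label{tau}
\tau=X\Big(\int_0^xX^{-1}bX\Big)X^{-1}.
\end{equation}
It vanishes at $1$ exactly when $Lb=0$. The variation of $X$ corresponding to $b$ is $\tau X$, whose value at $1$ is $X(1)Lb$. Also by \eqref{frame}, $D_{-a^*}(X^{-*}\sigma X^*)=0$ exactly when $\sigma$ is constant.
\end{proof}

\begin{thm}[Theorem E]\label{E}
For $a\in\mA$, the system $v-a=D_a\tau$, $D_{-a^*}(v+a^*)=0$ has a unique solution $(v,\tau)\in\mA\times\fg$, and it depends smoothly on $a$. The smooth vector field
\[
\Phi(a):=2(v-a)=-2(1-\Pi)(a+a^*)
\]
is tangent to the orbits, and $d\omega(\Phi)=-4\omega$.
\end{thm}

\begin{proof}
By Lemma~\ref{split}, the system says that $a+a^*=(a-v)+(v+a^*)$ is the decomposition of $a+a^*$ in $\ker L\oplus\im L^*$. So $v=\Pi(a+a^*)-a^*$, and $\tau$ is given by \eqref{tau} with $b=v-a$. These formulas are smooth in $a$, because $X$ is. Finally $D_{-a^*}\Phi=-2\omega$ by \eqref{op}, and \eqref{dw} gives $d\omega(\Phi)=-4\omega$.
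\end{proof}

The field $\Phi$ is derived formally in \cite{PU} as the limit of the linear geometric flow. We now show that the trajectories converge as well.

\begin{thm}\label{conv}
Every solution of $da/ds=\Phi(a)$ in $\mA$ exists for all $s\ge0$. Let $W(s)$ be the linear geometric flow with $W_p(0)=I+a(0)_p/N$. For each $T$ there is $C$ such that, for all large $N$,
\[
\max_p\big|N(W_p(s)-I)-a(s)_p\big|\le C/N\qquad(0\le s\le T).
\]
\end{thm}

\begin{proof}
\emph{Global existence.} Along the flow, $\frac d{ds}\|a+a^*\|^2=4\ip{a+a^*}\Phi\le0$, so $\|h\|$ is bounded. Differentiating $|X\xi|^2$ in $x$, for $\xi\in\CC^n$, gives $|X^{\pm1}|\le\exp\int_0^1|h|$. Hence $(LL^*)^{-1}$ is bounded, and $b=\Pi(a+a^*)$ is uniformly bounded. Since $b'=-[a^*,b]$, we get $\|\Phi(a)\|_{H^1}\le C(1+\|a\|_{H^1})$ along the solution. By Gronwall's inequality it exists for all $s\geq0$.

\emph{The finite vector field.} Write $W_p=I+A_p/N$. Two networks with the same product are gauge equivalent, by $G_p=\widetilde Y_pY_p^{-1}$. So the orbits are the fibers of $W\mapsto Y_N$, and differentiating this product shows that their tangent spaces are $\ker L_N$, where
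\[
L_Nb=\frac1N\sum_pY_p^{-1}b_pY_{p-1},\qquad (L_N^*Q)_p=Y_p^{-*}QY_{p-1}^*.
\]
Here the adjoint is for the inner product $\frac1N\sum_p(b_p,c_p)$. The normal projection is $\Pi_N=L_N^*(L_NL_N^*)^{-1}L_N$. The vector $L_N^*I=(W_p^{-*})_p$ is normal, so we may subtract it from $W$ before taking the tangential part. Since $N(W_p-W_p^{-*})=A_p+A_p^*W_p^{-*}$, the flow is
\[
\frac{dA}{ds}=\Phi_N(A):=-2(1-\Pi_N)(A+A^*W^{-*}).
\]

\emph{Stability.} Use the norm $\max_p|A_p|$, and restrict to its ball of radius $r$, with $N\ge2r$. There every product of consecutive factors $W_p$, and its inverse, has norm at most $e^{2r}$. Hence $L_NL_N^*\ge e^{-8r}$. Changing one factor at a time shows that $Y_p^{\pm1}$ is Lipschitz in $A$, uniformly in $p$ and $N$. So $\Phi_N$ has a Lipschitz constant $\Lambda>0$ depending only on $r$ and $n$.

\emph{Consistency.} Take $A_p=a_p$, with $a$ in a bounded subset of $\mA$. For $f\in H^1$, the value $f_p$ differs from the mean of $f$ on $I_p$ by at most $\int_{I_p}|f'|$. In particular the Riemann sums of $f$ have error at most $\|f'\|_{L^1}/N$. In \eqref{tel} we have $c_p=(\Delta g_p-g'_p)g_{p-1}^{-1}$ with $g=X^{-1}$, so the case $f=g'$ gives $\sum_p|c_p|=O(1)$. Thus $Y_p$ and $Y_{p-1}$ both equal $X_p+O(1/N)$. It follows that $L_N(A+A^*W^{-*})$, $L_NL_N^*$ and $(L_N^*Q)_p$, for $|Q|\le1$, are within $O(1/N)$ of $L(a+a^*)$, $LL^*$ and $(L^*Q)_p$. Therefore $\Phi_N(A)_p=\Phi(a)_p+O(1/N)$.

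Now choose $r=1+\max_{s\le T}\sup|a(s)|$, and let $e(s)$ be the error in the statement. While $e\le1$, the last two steps give $e(s)\le\int_0^s(\Lambda e+C/N)$. So $e(s)\le CT\exp(\Lambda T)/N$. For large $N$ this is less than $1$, so the finite flow exists, and the bound holds, on all of $[0,T]$.
\end{proof}

\section{The loss flow and the regularizing flow together}\label{s5}

Let $f\colon GL\to\RR$ be a $C^1$ loss function, and put $F(a)=f(X_a(1))$ and $R(a)=\|\omega\|^2$. The case $\nu=0$ of the next theorem expresses the conservation of $\omega$ during training; compare \cite{MPG}.

\begin{thm}[Theorem F]
The $L^2$ gradient of $F$ is $\nabla F=X^{-*}X(1)^*(\nabla f)X^*$, with $\nabla f$ evaluated at $X(1)$. Let $\Psi$ be any vector field tangent to the orbits. Along $da/ds=-\nabla F+\nu\Psi$,
\[
\frac{dF}{ds}=-\|\nabla F\|^2,\qquad \frac{d\omega}{ds}=\nu\,d\omega(\Psi),\qquad \frac{dR}{ds}=2\nu\ip\omega{d\omega(\Psi)}.
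\]
For $\Psi=\Phi$, the last expression is $-8\nu R$.
\end{thm}

\begin{proof}
By Lemma~\ref{split}, $dF(b)=(\nabla f,X(1)Lb)$, so $\nabla F=L^*(X(1)^*\nabla f)$. This vector lies in $\im L^*=\ker D_{-a^*}$. It is therefore orthogonal to $\Psi\in\ker L$, and $d\omega(\nabla F)=0$ by \eqref{dw}. The three formulas follow, and the last claim comes from $d\omega(\Phi)=-4\omega$.
\end{proof}

\end{document}
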